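# ANNEALING DIFFUSION GUIDANCE ONTO NONSMOOTH CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Sparsity, low rank, and contact conditions define constraint sets that are not smooth manifolds. Proximal Diffusion Guidance (ProxDG) can be run on any closed set, but under equality constraints its guarantees cover only $C^2$ manifolds of positive reach. We determine exactly when these guarantees hold. Consider a continuous objective on any compact set, or on any closed set whose neighborhoods grow polynomially at infinity. The ProxDG probability path is Wasserstein-continuous up to time zero if and only if the prior, conditioned on a shrinking neighborhood of the set, converges. The final projection converges in total variation if and only if the set is rectifiable, has Minkowski content equal to its Hausdorff measure, and is flat to second order almost everywhere. On $C^{1,\alpha}$ manifolds we prove the sharp $W_1$ rate $\lambda^{\min\{1/2,\ \alpha/(1-\alpha)\}}$ in the smoothing parameter $\lambda$, so the smooth rate survives exactly down to $\alpha=1/3$. Projection can nevertheless fail completely for every $\alpha<1$, and we show that projecting along a random subspace repairs it.

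## 1 INTRODUCTION

In imaging, physical simulation, and robotics, a generated sample must often satisfy a constraint exactly. The feasible set usually has no volume, and it is often singular. Sparse vectors form a union of crossing subspaces, low-rank matrices form a cone, and piecewise smooth conservation laws produce corners.

ProxDG (Anonymous, 2026) handles such constraints by tilting a diffusion prior with an annealed Moreau envelope and projecting at the last step. Its main result, which we call the *continuity theorem*, says that the tilted marginals form a $W_p$-continuous path ending at the posterior (Theorems 4.2 and D.19 there). Its *projection theorem* says that the projected marginals converge in total variation (TV) (Theorems 4.4 and G.5 there). When the feasible set has no volume, both proofs use normal coordinates around a $C^2$ manifold of positive reach.

Some geometric condition is unavoidable, since the path can oscillate forever (Section 5.2). We find the exact conditions, and make three contributions:

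- **An exact criterion for continuity.** For continuous objectives, we replace the manifold hypothesis by a necessary and sufficient condition (Theorem 4.1). On a broad class of rectifiable sets, we identify the endpoint for all lower semicontinuous objectives (Theorem 4.2).
- **Sharp rates without positive reach.** We find the optimal $W_1$ exponent on $C^{1,\alpha}$ manifolds for every $\alpha\in(0,1)$ (Theorem 4.3).
- **An exact criterion for projection, and a repair.** We compute the limiting TV error of projection (Theorem 4.4) and characterize the sets on which the projected path converges (Theorem 4.5). A sliced correction converges without any second-order condition (Theorem 4.6).

## 2 Related Work

Moreau envelopes are a standard tool for nonsmooth sampling (Durmus et al., 2018), and Habring et al. (2025) anneal them. Under hard constraints, the endpoint is a zero-temperature limit of Gibbs measures. Hwang (1980) identifies such limits on smooth manifolds. De Bortoli & Desolneux (2021) and Hasenpflug et al. (2022) prove the square-root $W_1$ rate for smooth potentials. Beyond manifolds, Larsson (2026) treats analytic potentials, and Ievlev (2026) treats $C^2$ stratified sets with supplied normal coordinates. Darapaneni (2026) describes the Gibbs measure and its projection for convex sets. Keegan & Ruthotto (2026) bound the TV error of projecting a perturbed distribution back to a manifold. These works assume a geometric structure and derive convergence. We also prove converses, and our rates require no curvature bound.

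Our tools come from the geometry of parallel sets. Their scaling inequality is due to Kneser (1951), and the Minkowski content of rectifiable sets is classical (Federer, 1969). Ambrosio et al. (2009) and Winter (2016) localize this content as a weak limit, which essentially gives Theorem 4.2 for continuous objectives. Our converse in Theorem 4.1 uses the compactness method of Tauberian theory (Bingham et al., 1987). Polynomial tube volumes and the stratification of a closed set by its normal fibres appear in Federer (1959), Hug et al. (2004), and Menne & Santilli (2019).

Hölder surfaces with no second-order structure go back at least to Kohn (1977). The exponent $2\alpha/(1-\alpha)$ also occurs in Borrelli et al. (2026), who study the gradient of the distance to a $C^{1,\alpha}$ manifold. Our sliced correction borrows the idea of solving constraints within an affine subspace from manifold samplers (Zappa et al., 2018; Breiding & Marigliano, 2020).

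## 3 Background

**The ProxDG Path.** Let $(q_t)_{t\in[0,T]}$ be the densities of a diffusion prior, with denoiser $\hat x_0$. Let $S\subseteq\mathbb R^d$ be nonempty and closed, and let $g:S\to[0,\infty]$ be proper and lower semicontinuous. The Moreau envelope of $g+\chi_S$ and the resulting path are

$$\Psi(u,\lambda)=\inf_{z\in S}\Big\{g(z)+\frac{\|u-z\|^2}{2\lambda}\Big\},\qquad h_t(x)=q_t(x)\,e^{-\Psi(\hat x_0(x,t),\lambda_t)},\qquad p_t=\frac{h_t}{Z_t},$$

where $Z_t=\int h_t$. The final correction is a Borel nearest-point map $P:\mathbb R^d\to S$.

**Tubes.** Write $d_K$ for the distance to $K$, and $K_r=\{d_K\le r\}$. Let $|\cdot|$ denote volume, $B_R$ the closed ball about the origin, $\mathcal H^n$ Hausdorff measure, and $\omega_m$ the volume of the unit ball of $\mathbb R^m$. The tube mass and the tube-conditioned prior are

$$V(r)=\int_{S_r}q_0,\qquad \tau_r=\frac{q_0\mathbf 1_{S_r}}{V(r)}.$$

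We make three assumptions throughout, with fixed constants $a,C,\kappa>0$.

**Assumption 3.1.** The map $(x,t)\mapsto q_t(x)$ is positive and continuous, and $q_t(x)\le Ce^{-a\|x\|}$.

**Assumption 3.2.** For $t>0$, the maps $\hat x_0$ and $\lambda_t>0$ are continuous. As $t\to0$, we have $\lambda_t\to0$ and $\|\hat x_0(x,t)-x\|\le\varepsilon_t\sqrt{\lambda_t}\,(1+\|x\|)^\kappa$ with $\varepsilon_t\to0$.

**Assumption 3.3.** $|S_r\cap B_R|\le CR^\kappa V(r)$ whenever $0<r\le1\le R$.

All three follow from the surface-regime hypotheses of Anonymous (2026, Appendix D). Assumption 3.3 only restricts behavior at infinity, and **it holds for every compact set**.

**Normal Fibres.** For $y\in S$, the displacements that keep $y$ a nearest point form the closed convex set

$$F_y=\{v: d_S(y+v)=\|v\|\}=\{v:\ 2\langle v,z-y\rangle\le\|z-y\|^2\ \text{ for all } z\in S\}.\tag{1}$$

Let $\Gamma_y$ be the closed cone generated by $F_y$.

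## 4 Guidance on Closed Constraint Sets

### 4.1 Characterizing Continuity of the Path

Our first result removes every local hypothesis on $S$ (Appendix B).

**Theorem 4.1.** *Let $g$ be finite and continuous. The following are equivalent.*

1. *The path $(p_t)$ extends continuously to $[0,T]$ in $W_p$ for some, or equivalently every, $p\in[1,\infty)$.*
2. *The measures $\tau_r$ converge weakly to a probability measure $\tau$ as $r\to0$.*

*In this case $p_0\propto e^{-g}\tau$.*

To identify the endpoint, fix an integer $0\le n\le d$ and put $m=d-n$. Call $S$ **$n$-admissible** if $\mathcal H^n(S)>0$, countably many $C^1$ submanifolds of dimension $n$ cover $\mathcal H^n$-almost all of $S$, and

$$\limsup_{r\to0}\frac{|K_r|}{\omega_mr^m}\le\mathcal H^n(K)<\infty\qquad\text{for every compact }K\subseteq S.\tag{2}$$

The surface posterior is $\pi_{\rm tar}=Z_{\rm surf}^{-1}\,q_0e^{-g}\,\mathcal H^n|_S$, where $Z_{\rm surf}=\int_Sq_0e^{-g}\,d\mathcal H^n$. The next result allows discontinuous and infinite objectives (Appendix C).

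**Theorem 4.2.** *Let $S$ be $n$-admissible and $\mathcal H^n(\{g<\infty\})>0$. Then $(2\pi\lambda_t)^{-m/2}Z_t\to Z_{\rm surf}\in(0,\infty)$. With $p_0=\pi_{\rm tar}$, the path is continuous on $[0,T]$ in $W_p$ for every $p\in[1,\infty)$.*

### 4.2 Quantifying the Convergence

A $C^{1,\alpha}$ manifold can have zero reach. We obtain a rate by comparing it with smooth manifolds at all scales (Appendix E).

**Theorem 4.3.** *Let $S$ be a compact embedded $C^{1,\alpha}$ manifold without boundary, of dimension $1\le n<d$, with $0<\alpha<1$. Suppose $g$ is Lipschitz, $q_0$ is locally Lipschitz, $\varepsilon_t=O(\sqrt{\lambda_t})$, and $\sup_{S_1}|q_t-q_0|=O(\sqrt{\lambda_t})$. Then*

$$W_1(p_t,\pi_{\rm tar})=O\Big(\lambda_t^{\min\{1/2,\ \alpha/(1-\alpha)\}}\Big).$$

*For each $\alpha$, the statement is false with any larger exponent.*

For example, the hypotheses on the prior and denoiser hold for an exact variance-exploding model with $\lambda_t=\beta\sigma_t^2$, provided $q_0$ decays exponentially and $\log q_0$ is Lipschitz.

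### 4.3 Correcting at the Final Step

In the setting of Theorem 4.2, $\pi_{\rm tar}$-almost every $y$ has an $m$-dimensional approximate normal space $N_y\supseteq\Gamma_y$. Define the **solid angle** $\Omega(y)\in[0,1]$ as the standard Gaussian measure of $\Gamma_y$ in $N_y$. The missing solid angle is exactly the error of projection (Appendix D).

**Theorem 4.4.** *Under the hypotheses of Theorem 4.2,*

$$\lim_{t\to0}\|P_\#p_t-\pi_{\rm tar}\|_{\rm TV}=\int(1-\Omega)\,d\pi_{\rm tar}.$$

Call $y\in S$ **$n$-flat** if there are an $n$-dimensional subspace $L$ and a constant $C_y$ such that

$$\operatorname{dist}(z-y,L)\le C_y\|z-y\|^2\qquad\text{for all }z\in S.$$

We require no uniformity in $y$. The next theorem assumes neither a dimension nor a candidate limit.

**Theorem 4.5.** *Let $g$ be finite and continuous. Then $P_\#p_t$ converges in TV as $t\to0$ if and only if, for some integer $n$, the set $S$ is $n$-admissible and $\mathcal H^n$-almost every point of $S$ is $n$-flat. The limit is then $\pi_{\rm tar}$.*

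**Sliced correction.** A different solver removes the need for flatness. Given an $m$-dimensional subspace $E$, let $P_E(x)$ be a nearest point to $x$ in $S\cap(x+E)$, with ties broken by a Borel rule. If this slice is empty, put $P_E(x)=P(x)$.

**Theorem 4.6.** *Under the hypotheses of Theorem 4.2, $\|(P_E)_\#p_t-\pi_{\rm tar}\|_{\rm TV}\to0$ for almost every $E$ under the uniform distribution on $m$-dimensional subspaces.*

## 5 Examples

### 5.1 Smooth and Semialgebraic Constraints

A $C^2$ manifold of positive reach is admissible by fact (F1) of Appendix A, and all its points are flat (Federer, 1959, Theorem 4.18). The same holds for its closed subsets of positive measure. Theorems 4.2 and 4.4 therefore contain the surface cases of both original theorems.

Now let $S$ be any closed semialgebraic set of dimension $n$. By the Yomdin–Gromov lemma (Gromov, 1987), $R^{-1}(S\cap B_R)$ is covered by a bounded number of $1$-Lipschitz images of $[0,1]^n$, uniformly in $R$. Hence $|S_r\cap B_R|\le CR^nr^m$, and (F1) gives admissibility and Assumption 3.3. Off a subset of lower dimension, $S$ is locally a $C^2$ $n$-manifold, so almost every point is flat. Both guarantees thus hold for sparse vectors, matrices of bounded rank, and level sets of ReLU networks.

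### 5.2 Cantor Constraints

Let $K\subset\mathbb R$ be the middle-thirds Cantor set, and take $g=0$. If $3^{-j-1}\le2r\le3^{-j}$, then $K_r$ consists of $2^j$ nonoverlapping intervals of length $3^{-j}+2r$. For $S=K$, the path therefore converges to the $q_0$-weighted Cantor measure. Its projection has no TV limit, by Theorem 4.5.

For $S=K\cup(3+2K)$, the ratio $|(2K)_r|/|K_r|$ equals $3/2$ at $r=3^{-j}/2$ and $8/5$ at $r=3^{-j}/3$. Thus $\tau_r$ has two distinct limit points, and the path has no endpoint.

### 5.3 A Rough Curve

Fix $\alpha\in(0,1)$, identify $\mathbb R^2$ with $\mathbb C$, and put $b_j=2^{j^2}$. For a large $j_0$, let $\mathcal C$ be the image of

$$\gamma(\xi)=e^{i\xi}+\sum_{j\ge j_0}b_j^{-1-\alpha}e^{ib_j\xi},\qquad \xi\in\mathbb R/2\pi\mathbb Z.$$

**Proposition 5.1.** *The set $\mathcal C$ is an embedded $C^{1,\alpha}$ curve. Take $g=0$.*

1. *If $S=\mathcal C$, then $\|P_\#p_t-\pi_{\rm tar}\|_{\rm TV}=1$ for every $t>0$.*
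2. *Let $\alpha<1/3$, and let $S$ be the union of $\mathcal C$ and a circle at distance at least $3$. Assume the hypotheses of Theorem 4.3, with $q_0$ constant on $S_1$. Then $W_1(p_t,\pi_{\rm tar})\ge c\lambda_t^{\alpha/(1-\alpha)}$ for some $c>0$ along a sequence $t\to0$.*

For $\alpha\ge1/3$, the path can thus converge at the full smooth rate while its projection stays singular to the target.

## 6 Limitations and Future Work

Our results have three main limitations. First, like the theorems they extend, they concern the ideal path for a prior with a positive density. They do not bound the bias of the guided SDE. Second, the two equivalences require a continuous objective on $S$, and our rate is in $W_1$ with dimension-dependent constants. Third, we keep the surface posterior of ProxDG as the target. Conditioning on a noisy residual introduces an additional co-area factor (Xu et al., 2026).

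## A TUBE PRELIMINARIES

Throughout the appendices, put

$$r=\sqrt{\lambda_t},\qquad D(x)=d_S(x)/r,\qquad \Lambda(x)=1+\|x\|+D(x).$$

Bounds are asserted for small $t$, and constants in $\lesssim$ and $\asymp$ do not depend on $t$. By Assumption 3.2, every sufficiently small $r$ occurs, and $r\to0$ exactly when $t\to0$.

### A.1 Standard Facts

A *Lipschitz $n$-set* is a finite union of Lipschitz images of compact subsets of $\mathbb R^n$. Its closed subsets are again Lipschitz $n$-sets.

- **(F1)** A Lipschitz $n$-set $K$ satisfies $|K_r|/(\omega_mr^m)\to\mathcal H^n(K)<\infty$. Countably many $C^1$ $n$-manifolds cover almost all of it (Federer, 1969, 3.2.39 and 3.2.29).
- **(F2)** Every compact $K$ satisfies $\mathcal H^n(K)\le C\liminf_{r\to0}r^{-m}|K_r|$. This follows by covering $K$ with balls centered on a maximal $2r$-separated subset.
- **(F3)** Let $S$ be $n$-admissible, $U\subseteq\mathbb R^d$ Borel, and $\Phi:U\to S$ an $L$-Lipschitz map. The coarea formula (Federer, 1969, 3.2.22) gives, for Borel $\psi\ge0$,
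$$\int_U\psi\ge L^{-n}\int_S\int_{\Phi^{-1}(y)}\psi\,d\mathcal H^m\,d\mathcal H^n(y).$$

### A.2 Contraction and Localization

**Lemma A.1.** *For $0<s<1$, put $\Theta_s(x)=P(x)+s(x-P(x))$.*

1. *We have $P\circ\Theta_s=P$ and $d_S\circ\Theta_s=s\,d_S$. If $X,X'$ are Borel and $\Theta_s(X)\subseteq X'$, then $\int_X\psi\circ\Theta_s\le s^{-d}\int_{X'}\psi$ for Borel $\psi\ge0$. In particular, $|K_{Mr}|\le M^d|K_r|$ for every closed $K$ and $M\ge1$.*
2. *Let $M>1$. On the closed set $\{y+v:y\in S,\ Mv\in F_y\}$, we have $P(y+v)=y$, and $P$ is $M/(M-1)$-Lipschitz.*

*Proof.* Every interior point of a shortest segment to $S$ has the endpoint of that segment as its unique nearest point. This gives the identities.

The nearest-point inequalities imply $\langle x-x',P(x)-P(x')\rangle\ge0$. Hence $\|\Theta_sx-\Theta_sx'\|\ge s\|x-x'\|$, so $|X|\le s^{-d}|X'|$. Apply this to the superlevel sets of $\psi$. The argument holds for any closed set in place of $S$, which proves Part 1.

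For Part 2, let $x=y+v$ and $x'=y'+v'$. Adding Eq. 1 for $Mv$ and $Mv'$ gives $\langle x-x',y-y'\rangle\ge(1-1/M)\|y-y'\|^2$. □

**Lemma A.2.**

1. *For each $p\ge0$, we have $h_t\lesssim\Lambda^{-p}$ and $\int\Lambda^ph_t\lesssim V(r)$. The same holds with $q_0e^{-D^2/2}$ or $q_0\mathbf 1_{S_r}$ in place of $h_t$. Also $V(sr)\lesssim s^{d+\kappa}V(r)$ for $s\ge1$.*
2. *Let $g$ be finite and continuous, and extend it to a nonnegative continuous function on $\mathbb R^d$. Then $h_t=(1+o(1))q_0e^{-g-D^2/2}$ uniformly on $\{\Lambda\le M\}$ for each $M$. Moreover,*
$$Z_t\asymp V(r),\qquad \int\big|h_t-q_0e^{-g-D^2/2}\big|=o(V(r)).$$

*Proof.* **Part 1.** For $s,R\ge1$, Lemma A.1 and Assumption 3.3 give

$$|S_{sr}\cap B_R|\le s^d|S_r\cap B_{R+s}|\lesssim s^d(R+s)^\kappa V(r).$$

Summing against $e^{-aR}$ over integers $R$ bounds $V(sr)$. Taking $s=R=M$ gives $|\{\Lambda\le M\}|\lesssim M^{d+\kappa}V(r)$.

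Since $g\ge0$, the exponent in $h_t$ satisfies $\Psi\ge\frac12(D-\varepsilon_t(1+\|x\|)^\kappa)_+^2$. Once $\varepsilon_t\le1$, either $D\le2(1+\|x\|)^\kappa$ or $\Psi\ge D^2/8$. In both cases Assumption 3.1 gives $h_t\lesssim\Lambda^{-p}$ for every $p$. This bound is immediate for the other two densities. Summation over dyadic ranges of $\Lambda$ gives the integral bounds.

**Part 2.** On $\{\Lambda\le M\}$, the point $u=\hat x_0(x,t)$ equals $x+o(r)$ uniformly. The candidate $z=P(u)$ gives $\Psi\le g(x)+D^2/2+o(1)$. Every better candidate lies within $O(r)$ of $x$, so it satisfies $g(z)=g(x)+o(1)$ and $\|u-z\|/r\ge D-o(1)$. This proves the matching lower bound. Also $q_t/q_0\to1$ uniformly on balls.

By Part 1, the set $\{\Lambda>M\}$ has mass $O(V(r)/M)$ under each of the three densities. This gives the $L^1$ estimate. It also shows that $S_r\cap\{\Lambda\le M\}$ has $q_0$-mass at least $V(r)/2$ for a fixed large $M$, so $Z_t\gtrsim V(r)$. □

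## B THE CONTINUITY CRITERION

Continuity at positive times follows as in Anonymous (2026). The envelope is finite and jointly continuous (Rockafellar & Wets, 1998, Theorem 1.25), and $h_t\le Ce^{-a\|x\|}$ permits dominated convergence. At $t=0$, weak convergence together with bounded moments of all orders implies convergence in every $W_p$.

*Proof of Theorem 4.1.* **Step 1: Reduction to a Gibbs measure.** Let $\mu_r$ be the probability density proportional to $q_0e^{-D^2/2}$. By Lemma A.2, the families $p_t$, $\mu_r$, and $\tau_r$ have bounded moments of all orders, so they are tight. The same lemma shows that $p_t$ is within $o(1)$ in TV of the normalization of $e^{-g}\mu_r$.

The map $\mu\mapsto e^{-g}\mu/\mu(e^{-g})$ is injective and weakly continuous. Hence $p_t$ converges if and only if $\mu_r$ does, and this map relates their limits. It remains to show, for continuous $\varphi:\mathbb R^d\to[0,1]$, that $\mu_r(\varphi)\to c$ if and only if $\tau_r(\varphi)\to c$.

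Put $V_\varphi(r)=\int_{S_r}\varphi q_0$. For $b>0$, Fubini's theorem gives

$$\frac1{V(r)}\int(\varphi-c)\,q_0e^{-bD^2}=\int_0^\infty\frac{V_\varphi(sr)-cV(sr)}{V(r)}\,2bs\,e^{-bs^2}\,ds.\tag{3}$$

The fraction on the right is $O((1+s)^{d+\kappa})$. If $\tau_r(\varphi)\to c$, it tends to zero for each $s$. Taking $b=1/2$ then gives $\mu_r(\varphi)\to c$.

**Step 2: The converse.** Suppose $\mu_r(\varphi)\to c$, and take any $r_j\to0$. By Helly's theorem, along a subsequence,

$$V_\varphi(sr_j)/V(r_j)\to H_\varphi(s),\qquad V(sr_j)/V(r_j)\to H(s),\qquad s>0.$$

The hypothesis at radius $r_j/\sqrt{2b}$ makes the left side of Eq. 3 tend to zero for every $b>0$. Uniqueness of Laplace transforms gives $H_\varphi=cH$ almost everywhere.

For $s>1$, Lemma A.1 gives $\int_{S_{sr}}q_0\circ\Theta_{1/s}\le s^dV(r)$. The ratio $(q_0\circ\Theta_{1/s})/q_0$ tends to one uniformly on bounded parts of $S_{sr}$. Since $\tau_{sr}$ is tight, $H(s)\le s^d$. Thus $H(1+)=H(1)=1$.

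Both $H_\varphi$ and $H-H_\varphi$ are nondecreasing, so $H_\varphi$ is also right-continuous at $1$. Therefore $\tau_{r_j}(\varphi)\to H_\varphi(1)=c$. The original sequence was arbitrary. □

## C CONVERGENCE ON ADMISSIBLE SETS

We bound the total mass from above and the density of the sliced sample from below. The two bounds match, which forces convergence.

*Proof of Theorems 4.2 and 4.6.* **Step 1: Total mass.** Lemma A.2 gives $V(r)\lesssim|S_r\cap B_M|$ for a fixed large $M$. Hence $V(r)\lesssim r^m$ by Eq. 2. Assumption 3.3 and (F2) now give $\mathcal H^n(S\cap B_R)\lesssim R^\kappa$, so $0<Z_{\rm surf}\le\int_Sq_0\,d\mathcal H^n<\infty$.

First let $g$ be finite and continuous. Put $\psi=q_0e^{-g}$ and $K^b=\{y\in S\cap B_M:\psi(y)\ge b\}$. On $\{\Lambda\le M\}$, we have $P(x)\in B_M$ and $h_t=(1+o(1))\psi(P(x))e^{-D^2/2}$. Therefore

$$\int_{\{\Lambda\le M\}}h_t\le(1+o(1))\int_0^{\sup\psi}\!\!\int_0^\infty|(K^b)_{sr}|\,se^{-s^2/2}\,ds\,db.$$

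Lemma A.1 bounds $|(K^b)_{sr}|$ by $C_M(1+s)^dr^m$. Apply the reverse Fatou lemma, Eq. 2, and the identity $\int_0^\infty\omega_ms^{m+1}e^{-s^2/2}ds=(2\pi)^{m/2}$. The omitted mass is $O(r^m/M)$, so

$$\limsup_{t\to0}r^{-m}Z_t\le(2\pi)^{m/2}Z_{\rm surf}.\tag{4}$$

A general $g$ is an increasing limit of nonnegative continuous functions, and $Z_t$ decreases when $g$ increases. Dominated convergence on $S$ extends Eq. 4 to every $g$.

**Step 2: Tangent planes.** Up to a null set, split $S$ into disjoint Borel sets $\Sigma_i$, each contained in a $C^1$ $n$-manifold $\mathcal M_i$. For $y\in\Sigma_i$, let $T_y$ and $N_y$ be the tangent and normal spaces of $\mathcal M_i$. Let $\Pi_y$ be the orthogonal projection onto $N_y$.

Call $y$ *typical* if $g(y)<\infty$ and $y$ is a density point of $\Sigma_i\cap\{g\le b\}$ in $\mathcal M_i$ for every rational $b>g(y)$. By Lebesgue's density theorem, $\pi_{\rm tar}$-almost every point is typical.

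For typical $y$, such $b$, and $\xi\in T_y$, there are points $z_r=y+r\xi+o(r)$ of $S$ with $g(z_r)\le b$. Inserting them in Eq. 1 shows $F_y\subseteq N_y$. Inserting them in the envelope, with $\xi=w-\Pi_yw$, and letting $b\downarrow g(y)$ gives

$$\liminf_{t\to0}h_t(y+rw)\ge q_0(y)\,e^{-g(y)-\|\Pi_yw\|^2/2},\qquad w\in\mathbb R^d.\tag{5}$$

**Step 3: Slices.** Let $J(y)$ be the volume spanned by orthonormal bases of $T_y$ and $E$ together. It equals the Jacobian of the orthogonal projection $T_y\to E^\perp$, and also that of $\Pi_y:E\to N_y$. By Fubini's theorem, almost every $E$ has $J>0$ almost everywhere on $S$. Fix such an $E$. The area formula gives, for Borel $\psi\ge0$,

$$\int_S\psi J\,d\mathcal H^n=\int_{E^\perp}\ \sum_{y\in S\cap(u+E)}\psi(y)\,du.\tag{6}$$

Taking $\psi=\mathbf 1_{B_R}$ shows that almost every slice is locally finite. Since $J>0$, Eq. 6 also shows that almost every $y\in S$ lies in such a slice. For these $y$ and each $w\in E$, we have $P_E(y+rw)=y$ for small $r$.

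Draw $x\sim p_t$ and consider the pair $(P_E(x),(x-P_E(x))/r)$ on the event that the slice is nonempty. Partition each plane $u+E$ according to the value of $P_E$, and apply Eq. 6. The pair has the subprobability density

$$G_t(y,w)=\frac{r^m}{Z_t}\,J(y)\,\mathbf 1\{P_E(y+rw)=y\}\,h_t(y+rw)$$

on $S\times E$. By Eqs. 4 and 5, almost everywhere,

$$\liminf_{t\to0}G_t\ge G,\qquad G(y,w):=\frac{q_0(y)e^{-g(y)}}{Z_{\rm surf}}\cdot\frac{J(y)\,e^{-\|\Pi_yw\|^2/2}}{(2\pi)^{m/2}}.$$

The function $G$ is a probability density. Under it, $y\sim\pi_{\rm tar}$, and $\Pi_yw$ is conditionally a standard Gaussian in $N_y$. Dominated convergence gives $\int(G-G_t)_+\to0$. Since $\int G_t\le1$,

$$\|G_t-G\|_{L^1}\to0.\tag{7}$$

**Step 4: Assembly.** The first marginal in Eq. 7 proves Theorem 4.6. The second shows that $x-P_E(x)\to0$ in probability, so $p_t\to\pi_{\rm tar}$ weakly. Fatou's lemma applied to $r^{-m}Z_tG_t$ gives the lower bound matching Eq. 4. In particular $Z_t\gtrsim V(r)$, so Lemma A.2 bounds all moments of $p_t$. □

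## D PROJECTION BIAS

### D.1 The Limiting Error

The graph of $y\mapsto F_y$ is closed. Hence $\operatorname{dist}(w,F_y)$ and $\operatorname{dist}(w,\Gamma_y)=\inf_{j\ge1}\operatorname{dist}(w,jF_y)$ are Borel in $y$. Both are $1$-Lipschitz in $w$. For any probability measure on $S$, Lusin's theorem, applied to a countable dense set of $w$, makes them jointly continuous over compact sets of almost full mass.

**Lemma D.1.** *Let $A\subseteq S$ be compact, and let $(\Pi_y)_{y\in A}$ be a continuous family of orthogonal projections. Suppose that*

1. *$F_y\subseteq\operatorname{range}\Pi_y$;*
2. *$\Pi_y(y'-y)=o(\|y'-y\|)$ as $y'\to y$ in $A$;*
3. *$\operatorname{dist}(w,\Gamma_y)$ is continuous on $A\times\mathbb R^d$.*

*If $y\in S$ and $P(y+r_jw)\in A$ for a sequence $r_j\to0$, then $y\in A$, $\Pi_yw\in\Gamma_y$, and $d_S(y+r_jw)/r_j\to\|\Pi_yw\|$.*

*Proof.* Put $y_j=P(y+r_jw)$ and $u_j=w-(y_j-y)/r_j$. Then $r_ju_j\in F_{y_j}$ and $\|u_j\|=d_S(y+r_jw)/r_j\le\|w\|$. Thus $y_j-y=O(r_j)$ and $y\in A$. Conditions 1 and 2 give

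$$u_j=\Pi_{y_j}u_j=\Pi_yu_j+o(1)=\Pi_yw+o(1).$$

Since $u_j\in\Gamma_{y_j}$, Condition 3 gives $\Pi_yw\in\Gamma_y$. □

*Proof of Theorem 4.4.* **Upper bound.** Fix $M>1$, and apply (F3) to $P$ on the set in Part 2 of Lemma A.1. This shows $P_\#p_t\ge\ell_t\,\mathcal H^n|_S$, where

$$\ell_t(y)=(1-1/M)^n\,\frac{r^m}{Z_t}\int_{F_y/(Mr)}h_t(y+rw)\,d\mathcal H^m(w).$$

At typical $y$, the convex sets $F_y/(Mr)$ increase to $\Gamma_y$ up to a null subset of $N_y$. Let $\psi$ be the density of $\pi_{\rm tar}$. Eqs. 4 and 5 give $\liminf\ell_t\ge(1-1/M)^n\,\Omega\psi$. The TV distance is at most $1-\int_S\min(\ell_t,\psi)\,d\mathcal H^n$. Apply Fatou's lemma and let $M\to\infty$.

**Lower bound.** Fix $\delta>0$. Choose a compact set $A$ of typical points with $\pi_{\rm tar}(A)>1-\delta$, on which Condition 3 of Lemma D.1 holds. We may take $A$ to be a finite union of disjoint compact subsets of the $\Sigma_i$. The normal projections of Appendix C then satisfy the remaining hypotheses.

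By Eq. 7, Lemma D.1, and the reverse Fatou lemma,

$$\limsup_{t\to0}P_\#p_t(A)\le\int_A\int_E\mathbf 1\{\Pi_yw\in\Gamma_y\}\,G(y,w)\,dw\,d\mathcal H^n(y)=\int_A\Omega\,d\pi_{\rm tar}.$$

Testing on $A$ shows that the lower limit of the TV distance is at least $\int(1-\Omega)\,d\pi_{\rm tar}-\delta$. □

### D.2 Geometry Forced by TV Convergence

We use two observations. By Eq. 1, a point $y$ is $n$-flat exactly when $F_y$ contains a ball about $0$ in an $m$-dimensional subspace. Also, if $\Gamma_y$ is a subspace, then $F_y$ contains a ball about $0$ in it. Indeed, the convex cone $\bigcup_j jF_y$ is dense in that subspace and therefore equals it, so $F_y$ contains small multiples of a basis and of its negative.

*Proof of Theorem 4.5.* At a typical $n$-flat point, $\Gamma_y=N_y$ and $\Omega(y)=1$. Sufficiency thus follows from Theorem 4.4. For necessity, suppose $P_\#p_t\to\nu$ in TV.

**Step 1: Comparison with volume.** For Borel $X\subseteq S\cap B_R$, put $U_X(r)=\{x\in S_r:P(x)\in X\}$. Lemma A.2 gives $p_t\ge c_R/V(r)$ on $S_r\cap B_{R+1}$, so

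$$\limsup_{r\to0}|U_X(r)|/V(r)\le C_R\,\nu(X).\tag{8}$$

Lemmas A.1 and A.2 also give

$$P_\#p_t(X)\le\frac{C|U_X(Mr)|}{V(r)}+\frac CM\le\frac{CM^d|U_X(r)|}{V(r)}+\frac CM .$$

Taking $M$ large shows that

$$\nu(X)>0\quad\Longrightarrow\quad|U_X(r)|\asymp V(r).\tag{9}$$

Let $Y\sim\nu$, and let $\zeta$ be independent and uniform on $B_1$. If $\|P(x)-x'\|\le r$, then $1+\|x-x'\|/r\le2\Lambda(x)$. Hence the bound $p_t\lesssim\Lambda^{-d-1}/V(r)$ shows that $P_\#p_t$ gives mass $O(r^d/V(r))$ to every ball of radius $r$. For $x\sim p_t$, the point $P(x)+r\zeta$ therefore has density $O(\mathbf 1_{S_r}/V(r))$. TV convergence now gives, uniformly over Borel $X\subseteq\mathbb R^d$,

$$\mathbb P(Y+r\zeta\in X)\le C\,|X\cap S_r|/V(r)+o(1).\tag{10}$$

**Step 2: The normal cones are subspaces.** From now on, let $\Pi_y$ be the orthogonal projection onto the span of $F_y$, and let $k(y)$ be its rank. This projection is Borel in $y$: apply Gram–Schmidt to countably many Borel selections that are dense in $F_y$.

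Call a compact set $A\subseteq S$ *good* if $\Pi_y$, $\operatorname{dist}(w,F_y)$, and $\operatorname{dist}(w,\Gamma_y)$ are continuous on $A\times\mathbb R^d$. Good sets have $\nu$-mass arbitrarily close to one.

Let $y',y''\to y$ in a good set, and let $v\in F_y$. Choose $v'\in F_{y'}$ and $v''\in F_{y''}$ tending to $v$. By Eq. 1, both $\langle v',y''-y'\rangle$ and $\langle v'',y'-y''\rangle$ are at most $\|y''-y'\|^2/2$. Thus $\langle v,y''-y'\rangle=o(\|y''-y'\|)$. Applying this to a basis of the span gives

$$\Pi_y(y''-y')=o(\|y''-y'\|).\tag{11}$$

So Lemma D.1 applies to every good set $A$. Moreover, Eqs. 8 and 10 give

$$\limsup_{r\to0}\mathbb P\big(\|Y\|\le R,\ P(Y+r\zeta)\notin A\big)\le C_R\,\nu(S\setminus A).\tag{12}$$

If $\Pi_Y\zeta\notin\Gamma_Y$, Lemma D.1 forces $P(Y+r\zeta)\notin A$ for all small $r$. Apply Fatou's lemma in Eq. 12, let $\nu(S\setminus A)\to0$, and then let $R\to\infty$. We obtain $\Pi_Y\zeta\in\Gamma_Y$ almost surely. Since $\Gamma_y$ is a closed cone, $\Gamma_y=\operatorname{range}\Pi_y$ for $\nu$-almost every $y$. Lemma D.1 and Eq. 12 also give

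$$d_S(Y+r\zeta)/r\to\|\Pi_Y\zeta\|\quad\text{in probability}.\tag{13}$$

**Step 3: The dimension is an integer.** Call a good set $A$ *uniform* if $\nu(A)>0$, the rank $k$ is constant on $A$, and some $\rho>0$ satisfies $B_{2\rho}\cap\operatorname{range}\Pi_y\subseteq F_y$ for all $y\in A$. Within a good set, fixing $k$ and $\rho$ defines a closed subset. By Step 2, countably many uniform sets therefore carry all of $\nu$.

For uniform $A$, we have

$$U_A(\rho)=\{y+v:\ y\in A,\ v\in B_\rho\cap\operatorname{range}\Pi_y\}.$$

By Lemma A.1, $P$ is $2$-Lipschitz on this set, and $\Theta_s$ maps it bijectively onto $U_A(s\rho)$. The area formula gives

$$|U_A(s\rho)|=\int_{U_A(\rho)}\det\big(sI+(1-s)\mathbf J_P\big)\,dx,\qquad0<s<1.$$

Here $\mathbf J_P$ is the Jacobian matrix of a Lipschitz extension. Monotonicity of $P$ gives $\langle\mathbf J_P\xi,\xi\rangle\ge0$ almost everywhere on $U_A(\rho)$, so the determinant is positive.

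The right side is a polynomial in $s$ of degree at most $d$. By Eq. 9, $V(r)\asymp r^m$ for an integer $0\le m\le d$, which cannot depend on $A$.

**Step 4: The rank equals $m$.** By Eq. 11, a uniform set $A$ is, near each of its points $y$, a Lipschitz graph over a subset of $\ker\Pi_y$. It is therefore a Lipschitz $(d-k)$-set. Fact (F1) gives $r^m\asymp|U_A(r)|\le|A_r|\lesssim r^k$, so $k\le m$.

For the reverse inequality, choose $R\ge1$ with $A\subseteq B_R$, and fix $0<\eta<1$. Eqs. 13 and 10, followed by Assumption 3.3, give

$$c\,\eta^k\nu(A)\le\mathbb P\big(Y\in A,\ \|\Pi_Y\zeta\|<\eta\big)\le C\limsup_{r\to0}\frac{|S_{\eta r}\cap B_{R+1}|}{V(r)}\le C_R\,\eta^m.$$

The constants do not depend on $\eta$, so $k\ge m$. Put $n=d-m$. Every uniform set is now a Lipschitz $n$-set consisting of $n$-flat points. It has positive $\mathcal H^n$-measure, by (F1) and $|A_r|\gtrsim r^m$.

**Step 5: Admissibility.** Let $S'$ be a countable union of uniform sets with $\nu(S')=1$, and let $A$ be a finite subunion. Let $K\subseteq S\cap B_R$ be compact. For $2r\le\delta\le1$, every point of $K_r$ projects into $K_\delta$, so

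$$K_r\subseteq U_{(S\cap B_{R+1})\setminus A}(r)\ \cup\ (A\cap K_\delta)_r.$$

Apply Eq. 8 and (F1), and let $\delta\to0$. This gives

$$\limsup_{r\to0}\frac{|K_r|}{\omega_mr^m}\le C_R\,\nu(S\setminus A)+\mathcal H^n(A\cap K).$$

The right side is finite, so $\mathcal H^n(K)<\infty$ by (F2). Letting $A$ increase to $S'$ bounds the left side by $\mathcal H^n(S'\cap K)$, which proves Eq. 2.

Finally, if $K\subseteq S\setminus S'$, this bound and (F2) give $\mathcal H^n(K)=0$. The locally finite measure $\mathcal H^n|_S$ is inner regular, so $\mathcal H^n(S\setminus S')=0$. Hence $S$ is $n$-admissible and almost every point is $n$-flat. □

## E CONVERGENCE RATES

Put $\theta=\min\{1,\ 2\alpha/(1-\alpha)\}$. The rate in Theorem 4.3 is $r^\theta$.

### E.1 The Upper Bound

We telescope over dyadic scales, as in Bernstein's inverse theorem of approximation theory. The objects we telescope are the tube polynomials of smooth approximations to $S$.

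**Lemma E.1.** *Let $S$ be as in Theorem 4.3. Uniformly over $0<s\le1$ and functions $\varphi$ with $\sup|\varphi|+\operatorname{Lip}\varphi\le1$,*

$$s^{-m}\int_{S_s}\varphi=\omega_m\int_S\varphi\,d\mathcal H^n+O(s^\theta).$$

*Proof.* Only small $s$ matters. By a partition of unity, we may assume that $\varphi$ is supported in a fixed small ball. After a rotation, we may then replace $S$ by the graph of a compactly supported $u\in C^{1,\alpha}(\mathbb R^n;\mathbb R^m)$.

**Step 1: One scale.** For $0<\rho\le\rho_0$, mollify $u$ with an even kernel at length $\ell=(C_0\rho)^{1/(1-\alpha)}$. For a large fixed $C_0$, the result $u_\rho$ satisfies

$$\delta:=\|u_\rho-u\|_\infty\lesssim\ell^{1+\alpha}\lesssim\rho^{1+\theta},\qquad\|\nabla^2u_\rho\|_\infty\le C\ell^{\alpha-1}\le1/\rho.$$

Choose $\rho_0$ so small that $\delta\le\rho/16$. The graph $\Sigma$ of $u_\rho$ satisfies $\operatorname{dist}(z-y,T_y\Sigma)\le\|z-y\|^2/(2\rho)$ for $y,z\in\Sigma$. It therefore has reach at least $\rho$ (Federer, 1959, Theorem 4.18).

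Let $P_\Sigma$ be its nearest-point map and $A_y(w)$ its shape operator, which is linear in $w$ with norm at most $\|w\|/\rho$. For $s<\rho$, the tube formula gives

$$Q_\rho(s):=s^{-m}\int_{\Sigma_s}\varphi\circ P_\Sigma=\int_\Sigma\varphi(y)\int_{B_1\cap N_y\Sigma}\det\big(I-sA_y(w)\big)\,dw\,d\mathcal H^n(y).$$

Thus $Q_\rho$ is a polynomial of degree at most $n$ with $Q_\rho(0)=\omega_m\int_\Sigma\varphi\,d\mathcal H^n$. It is even, by the symmetry $w\mapsto-w$.

Let $s\in[\rho/8,\rho/2]$. We have $\Sigma_{s-\delta}\subseteq S_s\subseteq\Sigma_{s+\delta}$. By the tube formula, the shell between these tubes meets the support of $\varphi$ in volume $O(\rho^{m-1}\delta)$. On $\Sigma_s$, the difference $|\varphi-\varphi\circ P_\Sigma|$ is at most $s$ and vanishes outside a fixed ball. Hence

$$\Big|s^{-m}\int_{S_s}\varphi-Q_\rho(s)\Big|\lesssim\delta/\rho+\rho\lesssim\rho^\theta,\qquad s\in[\rho/8,\rho/2].\tag{14}$$

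**Step 2: All scales.** Apply Eq. 14 at $\rho$ and $\rho/2$. It gives $|Q_\rho-Q_{\rho/2}|\lesssim\rho^\theta$ on $[\rho/8,\rho/4]$. All norms on polynomials of degree at most $n$ are equivalent. After rescaling by $\rho$, the coefficient of $s^k$ in $Q_\rho-Q_{\rho/2}$ is therefore $O(\rho^{\theta-k})$.

Take $\rho=2^{-j}\rho_0$. For $k=0$, sum over all finer dyadic scales. The mollifications converge to $u$ in $C^1$, so

$$Q_\rho(0)=\omega_m\int_S\varphi\,d\mathcal H^n+O(\rho^\theta).$$

For $k\ge2$, sum over the coarser scales. Since $\theta<k$, the coefficient of $s^k$ in $Q_\rho$ is $O(\rho^{\theta-k})$. There is no linear term. Thus $Q_\rho(s)=Q_\rho(0)+O(\rho^\theta)$ for $s\le\rho$, and Eq. 14 finishes the proof. □

*Proof of Theorem 4.3.* The set $S$ is admissible by (F1), so $Z_t\asymp V(r)\asymp r^m$. Extend $g$ to a nonnegative $L$-Lipschitz function on $\mathbb R^d$. The bounds $|g(z)-g(u)|\le L\|z-u\|$ and $\|z-u\|\ge d_S(u)$ for $z\in S$ give

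$$\Big|\Psi(u,r^2)-g(u)-\frac{d_S(u)^2}{2r^2}\Big|\le L\,d_S(u)+\frac{L^2r^2}2.$$

On $S_1$, we have $\hat x_0(x,t)=x+O(r^2)$ and $rD\le1$. Hence $h_t=q_0e^{-g-D^2/2}\big(1+O(r(1+D))\big)$ there. Off $S_1$, we have $\Lambda\ge1/r$. Lemma A.2 now gives, uniformly over $1$-Lipschitz $\varphi$ with $|\varphi(0)|\le1$,

$$\int\varphi h_t=\int_{S_1}\varphi\,q_0e^{-g}e^{-D^2/2}+O(r^{m+1}).\tag{15}$$

Write $e^{-D^2/2}=\int_D^\infty se^{-s^2/2}ds$. Apply Lemma E.1 at radius $\min(sr,1)$ to a bounded Lipschitz extension of $\varphi q_0e^{-g}|_{S_1}$. The range $s>1/r$ contributes an exponentially small error, so

$$\int\varphi h_t=(2\pi)^{m/2}r^m\Big(\int_S\varphi\,q_0e^{-g}\,d\mathcal H^n+O(r^\theta)\Big).$$

Divide by the case $\varphi=1$. Kantorovich duality gives $W_1(p_t,\pi_{\rm tar})\lesssim r^\theta$.

For optimality, note that $p_t(S_{\eta r})\lesssim\eta^m$ for $0<\eta<1$. A small fixed $\eta$ gives $W_1(p_t,\pi_{\rm tar})\ge\int d_S\,dp_t\gtrsim r$. This settles $\alpha\ge1/3$. Part 2 of Proposition 5.1, proved next, settles $\alpha<1/3$. □

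### E.2 The Rough Curve

*Proof of Proposition 5.1.* Put $a_j=b_j^{-1-\alpha}$. Choose $j_0$ so that $|\gamma'(\xi)-ie^{i\xi}|\le\sum_{j\ge j_0}b_j^{-\alpha}\le1/4$. Since $1/4<2/\pi$, the map $\gamma$ is an embedding. It is $C^{1,\alpha}$ because $\sum_jb_j^{-\alpha}\min(2,b_j|h|)\lesssim|h|^\alpha$.

**Part 1.** Take a second difference with step $h=\pi/b_j$. Frequencies above $b_j$ contribute zero, and lower frequencies contribute $O(h^2b_{j-1}^{1-\alpha})=o(a_j)$. Thus

$$\gamma(\xi+h)+\gamma(\xi-h)-2\gamma(\xi)=-4a_je^{ib_j\xi}+o(a_j).$$

If $v\in F_{\gamma(\xi)}$, Eq. 1 bounds the inner product of $v$ with the left side from above by $O(h^2)=o(a_j)$. Hence $\liminf_j\langle v,e^{ib_j\xi}\rangle\ge0$. By Weyl's equidistribution theorem for distinct integers, $(e^{ib_j\xi})_j$ is equidistributed for almost every $\xi$. This forces $v=0$.

So $F_y=\{0\}$ for $\pi_{\rm tar}$-almost every $y$. But $p_t(S)=0$, and every $x\notin S$ has $0\ne x-P(x)\in F_{P(x)}$. The measures $P_\#p_t$ and $\pi_{\rm tar}$ are therefore mutually singular.

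**Part 2: Length hidden at one scale.** Let $\gamma_j$ retain only the frequencies below $b_j$. Let $L_j$ and $L$ be the lengths of $\gamma_j$ and $\gamma$. Put $u=\gamma_j'/|\gamma_j'|$ and $\Delta=\gamma'-\gamma_j'$. For large $j$,

$$\|\gamma-\gamma_j\|_\infty\le2a_j,\qquad\|u'\|_\infty\lesssim b_{j-1}^{1-\alpha},\qquad\Delta=ib_j^{-\alpha}\big(e^{ib_j\xi}+o(1)\big).$$

Since $|\gamma'|\le2$,

$$|\gamma'|\ge|\gamma_j'|+\operatorname{Re}(\bar u\Delta)+\tfrac14\big(\operatorname{Im}(\bar u\Delta)\big)^2.$$

Integration by parts gives $\int\bar u\Delta=O(b_{j-1}^{1-\alpha}a_j)=o(b_j^{-2\alpha})$ and $\int\bar u^2e^{2ib_j\xi}=o(1)$. The second estimate implies $\int(\operatorname{Im}(\bar u\Delta))^2=(\pi+o(1))b_j^{-2\alpha}$. Therefore $L-L_j\ge b_j^{-2\alpha}/2$ for large $j$.

**Part 2: The mass deficit.** The $s$-neighborhood of a planar curve of length $\ell$ has area at most $2s\ell+\pi s^2$. This classical bound follows for polygons by adding one segment at a time, and in general by approximation. Apply it to $\gamma_j$ at radius $sr+2a_j$, and integrate against $se^{-s^2/2}$:

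$$\int e^{-d_{\mathcal C}^2/(2r^2)}\le\sqrt{2\pi}\,rL_j+4a_jL+O(r^2+a_j^2).$$

Choose $r=Mb_j^{\alpha-1}$. Then $a_j/r=b_j^{-2\alpha}/M$. Since $\alpha<1/3$, we also have $r=o(b_j^{-2\alpha})$ and $b_j^{-2\alpha}\asymp r^\theta$. For a large fixed $M$, the integral is therefore at most $\sqrt{2\pi}\,r(L-cr^\theta)$.

For the circle, of length $L'$, the corresponding integral is $\sqrt{2\pi}\,r(L'+O(r))$. Let $\varphi:\mathbb R^2\to[0,1]$ be $1$-Lipschitz, equal to one on $\mathcal C_1$, and zero within distance one of the circle. Apply Eq. 15 to $\varphi$ and $1-\varphi$. Since $q_0$ is constant on $S_1$ and $\theta<1$,

$$p_t(\varphi)\le\frac L{L+L'}-c'r^\theta=\pi_{\rm tar}(\varphi)-c'r^\theta.$$

Hence $W_1(p_t,\pi_{\rm tar})\ge c'\lambda_t^{\alpha/(1-\alpha)}$ along the chosen sequence. □
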